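# Tower-type lower bounds for variational inequalities under the Minty condition in non-superreflexive Banach spaces, and a matching algorithm in $C(K)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations are needed to solve a variational inequality on the unit ball of a real Banach space $X$. The mapping is bounded by 1, is 1-Lipschitz and has a Minty solution, but it need not be monotone. If $X$ has an equivalent uniformly convex norm, polynomially many evaluations in $1/\varepsilon$ give a point with gap at most $\varepsilon$. We prove that in every other Banach space the worst-case number of evaluations, even for randomized algorithms, is at least a tower of twos of height $2\log_2(1/\varepsilon)-O(1)$. We also give a deterministic algorithm that attains height $2\log_2(1/\varepsilon)+O(1)$ in every space $C(K)$. This covers $L^\infty$ and, uniformly in the dimension, the cube. Thus the optimal gap after $N$ evaluations in infinite-dimensional $C(K)$ has exact order $2^{-(\log^*N)/2}$. For expected variational inequalities on the same balls, without the Minty condition, the exact order is $2^{-\log^*N}$.

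**MSC:** 47J20; 90C60; 90C33; 46B20

**Keywords:** Variational inequalities; Minty condition; Oracle complexity; Uniform convexity; Iterated logarithm

## 1 Introduction

Variational inequalities go back to Hartman and Stampacchia [1], and many methods for solving them descend from the extragradient method of Korpelevich [2]. Censor et al. [3] replaced its second projection by a projection onto a half-space. Iusem and Nasri [4] and Cai et al. [5] carried these methods to Banach spaces. Ma [6] added a step size that does not use the Lipschitz constant. The Banach space results all assume some form of uniform convexity.

The basic estimate behind these methods needs less than monotonicity: it only needs a Minty solution. Solodov and Svaiter [7] worked under a condition of this kind, and Dang and Lan [8] obtained the complexity $O(\varepsilon^{-2})$ with a suitable strongly convex prox-function. Related results in $\ell_p$ geometry are in [9]. Ellipsoid methods [10, 11] also handle the Minty condition, with bounds that grow with the dimension. This leaves the question of what can be guaranteed in a Banach space without uniform convexity. For smooth convex minimization little is lost. The conditional gradient method has rate $O(1/N)$ in any norm, and this is nearly optimal on the cube [12].

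In this paper we show that under the Minty condition the loss exceeds any fixed number of exponentials. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$, and let $\log^*N$ be the least $k$ with $\operatorname{tow}(k)\ge N$. Consider normalized Lipschitz mappings on the unit ball that have a Minty solution. We prove two results.

- In **every** space without an equivalent uniformly convex norm, no algorithm guarantees a gap of smaller order than $2^{-(\log^*N)/2}$ after $N$ evaluations.
- In $C(K)$, this order is attained by an algorithm that does not use the Lipschitz constant.

We obtain the corresponding bounds, of order $2^{-\log^*N}$, for expected variational inequalities [13], whose solutions are the accuracy certificates of [14]. To our knowledge, these are the first tower-type lower bounds for either problem. The hard mappings are not required to be monotone, and we claim no such lower bound for the monotone subclass.

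The combinatorial ideas come from differential privacy. Lemma 7 is a Lipschitz version of the recursion over scales of Beimel et al. [15]; see also the replicable medians of [16]. The random trees in Lemma 6 follow the lower bounds of Bun et al. [17] and Cohen et al. [18]. The latter found the order $2^{\log^*n}$, up to lower-order factors, for private quasi-concave optimization. Lemma 6 is also related to Kalton's concentration theorem for interlacing sets [19]. Revealing one hidden functional per evaluation is a standard device [20, 21].

Section 2 fixes the model and collects known tools. Section 3 contains the algorithm, its analysis and the lower bound. Section 4 gives examples and a comparison.

## 2 Mathematical preliminaries

Let $X$ be a real Banach space with dual $X^*$ and closed unit ball $B_X$. For $F:B_X\to X^*$, we seek $x\in B_X$ such that

$$\langle F(x),y-x\rangle\ge0,\quad\forall y\in B_X.\tag{1}$$

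**Definition 1** We use the following conditions on $F$.

(A1) $\|F(x)\|\le1$ and $\|F(x)-F(y)\|\le\|x-y\|$ for all $x,y\in B_X$.

(A2) There is a *Minty solution*, that is, a point $\hat x\in B_X$ with

$$\langle F(y),y-\hat x\rangle\ge0,\quad\forall y\in B_X.\tag{2}$$

Every Lipschitz mapping satisfies (A1) after scaling. For continuous $F$, a Minty solution solves (1). For monotone or pseudomonotone $F$, every solution of (1) is a Minty solution. In the proof of the basic estimate of [6, Lemma 7], monotonicity enters only through (2).

The *gap* of $x\in B_X$ is

$$G(x)=\sup_{u\in B_X}\langle F(x),x-u\rangle=\langle F(x),x\rangle+\|F(x)\|.$$

It vanishes exactly at the solutions of (1). The *expected gap* of $z_1,\dots,z_N\in B_X$ is

$$\bar G(z_1,\dots,z_N)=\min_p\ \sup_{u\in B_X}\sum_{i=1}^Np_i\langle F(z_i),z_i-u\rangle,$$

where $p$ runs over probability vectors.

**Definition 2** An *algorithm with $N$ evaluations* chooses $z_1,\dots,z_N\in B_X$, each as a function of the preceding values of $F$. A randomized algorithm also uses a random seed, and its rules are Borel measurable. Other computations are not counted. With the infima taken over deterministic algorithms, put

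$$r_X(N)=\inf\ \sup_{F:\ \mathrm{(A1),(A2)}}\ \min_iG(z_i),\qquad e_X(N)=\inf\ \sup_{F:\ \mathrm{(A1)}}\ \bar G(z_1,\dots,z_N).$$

An output point at which $F$ was not evaluated is counted as one more evaluation. The methods of [3, 5, 6] also evaluate $F$ outside the feasible set. Our lower bounds cover this possibility. Composing $F$ with the 2-Lipschitz radial retraction extends it to $X$, and evaluations outside $B_X$ then give no extra information.

We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\operatorname{clip}(a)=\min\{a_+,1\}$. Intervals of indices consist of integers. For probability measures on $[n]$, let

$$d(\mu,\mu')=\max_t\big|\mu[1,t]-\mu'[1,t]\big|.$$

For nonempty sets $A,B\subset[n]$, $d(A,B)$ is the distance between their uniform distributions, and $B<A$ means $\max B<\min A$.

A Banach space is *superreflexive* if and only if it has an equivalent uniformly convex norm [22]. We need three classical results.

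**Lemma 1** ([23, 24])

(i) *If $X$ is superreflexive, there are $q\ge2$, $a>0$ and $V:B_X\to[0,1]$ such that*

$$V\Big(\frac{x+y}2\Big)\le\frac{V(x)+V(y)}2-a\|x-y\|^q,\quad\forall x,y\in B_X.$$

(ii) *Otherwise, for every $m$ there are $x_1,\dots,x_m\in B_X$ and $g_1,\dots,g_m\in B_{X^*}$ with $\langle g_j,x_i\rangle=\frac12$ for $j\le i$ and $\langle g_j,x_i\rangle=0$ for $j>i$.*

**Lemma 2** ([25]) *Let $H$ be a finite-dimensional Hilbert space. Every normed space $Y$ of sufficiently large dimension admits a linear map $R:H\to Y$ with $\frac12\|\xi\|\le\|R\xi\|\le\|\xi\|$ for all $\xi\in H$.*

**Lemma 3** ([26]) *There are absolute constants $\kappa,\delta>0$ and a $\kappa$-Lipschitz map $f:B_{\ell_2}\to B_{\ell_2}$ with $\|x-f(x)\|\ge\delta$ for all $x\in B_{\ell_2}$.*

The next two lemmas are elementary.

**Lemma 4** *If no $x\in B_X$ satisfies $\langle F(z_i),z_i-x\rangle\ge\gamma$ for all $i\le N$, then $\bar G(z_1,\dots,z_N)\le\gamma$.*

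*Proof* The convex set $\{(\langle F(z_i),z_i-x\rangle)_{i\le N}:x\in B_X\}$ is disjoint from $[\gamma,\infty)^N$. A separating vector is nonzero and nonnegative. Normalizing it gives the required $p$. □

**Lemma 5** *Given $m\ge2$ and $\zeta>0$, every sufficiently long sequence in the unit ball of a Hilbert space contains $m$ successive blocks whose averages are within $\zeta$ of one another. The required length depends only on $m$ and $\zeta$.*

*Proof* Take length $m^k$. The averages over $m$-adic blocks form a martingale whose mean square increments sum to at most 1. Hence some block has $m$ sub-blocks whose averages have mean square distance at most $1/k$ from its own average. They are within $2\sqrt{m/k}$ of one another. □

For comparison, we record what the usual half-space argument, in the spirit of [4, 7], gives under uniform convexity.

**Proposition 1** *If $X$ is superreflexive and $q$ is as in Lemma 1(i), then $e_X(N)=O(N^{-1/q})$ and $r_X(N)=O(N^{-1/(2q)})$, with constants depending on $X$.*

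*Proof* Fix $b>0$. Let $D\subset B_X$ be nonempty and convex, and choose $x\in D$ with $V(x)\le\inf_DV+ab^q$. By Lemma 1(i), every $x'\in D$ with $\|x'-x\|\ge b$ satisfies $V(x')\ge\inf_DV+ab^q$. Start from $D=B_X$, and repeatedly intersect $D$ with a half-space at distance at least $b$ from such a point $x$. Then $D$ becomes empty after at most $1+1/(ab^q)$ steps.

Let $0<\varepsilon\le1$. For the expected gap, use $b=\varepsilon$ and the half-space $\{x':\langle F(x),x-x'\rangle\ge\varepsilon\}$, and apply Lemma 4.

For the gap, use $b=\varepsilon^2/16$. If $G(x)>\varepsilon$, choose $u\in B_X$ with $\langle F(x),x-u\rangle>\varepsilon$ and put $z=x+\frac\varepsilon8(u-x)$. By (A1), $\langle F(z),x-z\rangle\ge b$. So the half-space $\{x':\langle F(z),z-x'\rangle\ge0\}$ is at distance at least $b$ from $x$. It contains $\hat x$, so $D$ never becomes empty. Hence $G(x)\le\varepsilon$ occurs within $O(\varepsilon^{-2q})$ steps. □

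## 3 Main results

We first present the algorithm and then prove the lower bound. The algorithm is studied under the following assumption.

**Assumption 1**

(a) $X=C(K)$ is the space of real continuous functions on a compact Hausdorff space $K$.

(b) $F:B_X\to X^*$ satisfies (A1).

The values of $F$ are signed measures on $K$, and $|F(z)|$ denotes the variation measure.

Fix an integer $h\ge1$ and define

$$n_0=2,\qquad n_j=2\sum_{t=1}^{n_{j-1}}8^{jt},\qquad T=n_h.$$

We have $n_1=144$ and $T\ge2^h$. For $j\ge2$, we have $\log_2(n_j^3)\le6+9jn_{j-1}\le n_{j-1}^3$. Therefore

$$T^3\le\operatorname{tow}(h+4).\tag{3}$$

Let $\mathcal A_m$ be the family of subsets of $[m]$ with $2^h$ elements. Given $x_1,\dots,x_m\in B_X$ and $A\in\mathcal A_m$, define pointwise on $K$

$$y_A=\max_I\Big\{\min_{i\in I}x_i-\frac{2|A\setminus I|}{|A|}\Big\},\tag{4}$$

where $I$ runs over the nonempty intervals in $[m]$.

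Put $J=[\min A,\max A]$. The term with $I=J$ is at least $-1$, and a term with $I\cap J=\emptyset$ is at most $-1$. Any other term does not decrease when $I$ is replaced by $I\cap J$. Thus $y_A$ depends only on the $x_i$ with $i\in J$, and

$$\min_{i\in J}x_i\le y_A\le\max_{i\in J}x_i.\tag{5}$$

In particular, $y_A\in B_X$. Replacing $A$ by $B\in\mathcal A_m$ changes each term of (4) by at most $4d(A,B)$, so

$$\|y_A-y_B\|\le4d(A,B).\tag{6}$$

Ordinary averages need not satisfy (6), which is why we use (4).

**Algorithm A**

(Step 0) Take $h\ge1$ and $\gamma\ge0$. Put $\sigma=2^{-h/2}$, $\eta=8^{-T}$, $\beta=\eta^2/8$, $P=2\cdot4^T$, $D=B_X$ and $m=0$.

(Step 1) If $D=\emptyset$, stop. Otherwise choose $x\in D$ with

$$V_m(x)\le\inf_DV_m+\beta^{m+1},\qquad\text{where } V_m(x)=\sum_{j=1}^m\beta^j\int x^2\,d\nu_j.$$

(Step 2) If some $j$ with $1\le j<m$ satisfies $\int(x-x_{j+1})^2d\nu_j>\eta^2$, *return to level $j$*: discard $x_i$ and $\nu_i$ for $i>j$, keep $D$, set $m:=j$, and go to Step 1.

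(Step 3) Set $m:=m+1$ and $x_m:=x$. If $m=T+1$, stop.

(Step 4) For each $A\in\mathcal A_m$, evaluate $F(y_A)$. By a fixed rule depending only on the direction of $F(y_A)$, choose $u_A\in B_X$ with

$$\langle F(y_A),u_A\rangle\le-(1-\sigma)\|F(y_A)\|.$$

For all $A,B\in\mathcal A_m$, evaluate $F$ at $z_{A,B}=(1-\sigma)y_A+\sigma u_B$. Let $Z_m$ be the set of all these points $y_A$ and $z_{A,B}$. Put

$$\nu_m=\frac1P\sum_{z\in Z_m,\ F(z)\ne0}\frac{|F(z)|}{\|F(z)\|},\qquad D:=D\cap\{x:\langle F(z),z-x\rangle\ge\gamma,\ \forall z\in Z_m\},$$

and go to Step 1.

Since $|Z_m|\le P$, each $\nu_m$ has mass at most 1. For $\gamma=0$ the algorithm is unchanged when $F$ is multiplied by a positive number, so it needs neither a Lipschitz constant nor a bound for $F$.

The first theorem bounds the cost. It also shows that earlier values of $F$ can hardly distinguish the later points from one another.

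**Theorem 1** *Under Assumption 1, the following hold.*

(1) *Algorithm A stops after at most $\operatorname{tow}(h+6)$ evaluations.*

(2) *If it stops with $m=T+1$, then its final data satisfy*

$$|\langle F(z),y_A-x_{T+1}\rangle|\le2^{-h}\quad\text{for }A\in\mathcal A_T,\ 1\le j<\min A,\ z\in Z_j.\tag{7}$$

*Proof* (1) Consider a return from level $m$ to level $j$, caused by $x$. Let $D'\supset D$ be the set from which $x_{j+1}$ was chosen. The midpoint of $x$ and $x_{j+1}$ lies in $D'$, so

$$\inf_{D'}V_j\le\tfrac12V_j(x)+\tfrac12\Big(\inf_{D'}V_j+\beta^{j+1}\Big)-\tfrac14\beta^j\eta^2.$$

Since $\eta^2=8\beta$, this gives $V_j(x)\ge\inf_{D'}V_j+3\beta^{j+1}$. On the other hand,

$$V_j(x)\le V_m(x)\le\inf_DV_j+\sum_{i=j+1}^{m+1}\beta^i\le\inf_DV_j+2\beta^{j+1}.$$

As $j+1\le T$, we obtain $\inf_DV_j\ge\inf_{D'}V_j+\beta^T$.

While $x_j$ is retained, $V_j$ is a fixed function with values in $[0,1]$, and $D$ only shrinks. During that time there are thus at most $\beta^{-T}$ returns to level $j$, and at most $\beta^{-T}+1$ choices of $x_{j+1}$. The point $x_1$ is chosen once. Hence the algorithm stops, and by (3) the number of evaluations is at most

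$$P(\beta^{-T}+1)^T\le2^{7T^3}\le\operatorname{tow}(h+6).$$

(2) By Step 2, $\int(x_i-x_{j+1})^2d\nu_j\le\eta^2$ for $j<i\le T+1$. Hence $\int|x_i-x_{T+1}|\,d\nu_j\le2\eta$ for these $i$. Also $|F(z)|\le P\nu_j$. Using (5), we get

$$|\langle F(z),y_A-x_{T+1}\rangle|\le P\sum_{i=j+1}^T\int|x_i-x_{T+1}|\,d\nu_j\le2PT\eta=4T2^{-T}\le\frac1T\le2^{-h}.\qquad\square$$

To use (7), we need sets $B<A$ at which $F$ takes nearly the same value. We construct them from nested trees.

For $1\le j\le h$, consider the words of lengths $1,\dots,n_{j-1}$ over the alphabet $[8^j]$. A word *extends* each of its prefixes, including itself and the empty word. Its *children* are its extensions by one letter. Attach two symbols $p^-<p^+$ to each nonempty word $p$, and order all symbols like nested brackets:

- $p^-<q^-<q^+<p^+$ if $q$ properly extends $p$;
- $p^+<q^-$ if neither word extends the other and $p$ comes first lexicographically.

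There are $n_j$ symbols, and we identify them in this order with $1,\dots,n_j$.

For a word $w$ of length $n_{j-1}$, let $w|t$ be its prefix of length $t$. For $B\subset[n_{j-1}]$, put

$$w*B=\{(w|t)^-,(w|t)^+:t\in B\}\subset[n_j].$$

Along $w$, the opening symbols occur in increasing order of $t$, followed by the closing symbols in decreasing order. So an initial interval of $[n_j]$ contains either $|B\cap[1,t]|$ or $2|B|-|B\cap[1,t]|$ elements of $w*B$, where $t$ and the alternative do not depend on $B$. Thus

$$d(w*B,w*B')\le\tfrac12d(B,B')\quad\text{if }|B|=|B'|.\tag{8}$$

Let $\Omega=\prod_{j=1}^h[8^j]^{n_{j-1}}$. For $\omega=(\omega_1,\dots,\omega_h)\in\Omega$, define

$$A_0(\omega)=\{2\},\qquad A_j(\omega)=\omega_j*A_{j-1}(\omega),\qquad A(\omega)=A_h(\omega)\in\mathcal A_T.$$

For $r\in\{1,2\}$, a *cell of order $r$* is a set $\{\omega:\omega_j\text{ extends }p_j\text{ for all }j\}$, where $p_1$ has length $r$ and $p_{j+1}$ has length $p_j^-$. The cell of order 0 is $\Omega$, with all $p_j$ empty. We write $\mathbb E_\Gamma$ for the uniform average over $\Gamma\subset\Omega$.

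**Lemma 6** *Let $X=C(K)$, and let $\Phi:\mathcal A_T\to X^*$ satisfy $\|\Phi(A)-\Phi(B)\|\le4d(A,B)$. Let $r\in\{1,2\}$, let $\Gamma$ be a cell of order $r-1$, and let $\psi:\Gamma\to[0,\infty)$. Then there are a cell $\Gamma'\subset\Gamma$ of order $r$ and a set $B\in\mathcal A_T$ such that $B<A(\omega)$ for all $\omega\in\Gamma'$, and*

$$\mathbb E_{\Gamma'}\big[\|\Phi(A(\omega))-\Phi(B)\|+\psi(\omega)\big]\le16\,\mathbb E_\Gamma\psi+512\cdot2^{-h}.\tag{9}$$

*Proof* The finitely many measures $\Phi(A)$ have densities with respect to one finite measure $\lambda$. Let $\Psi(A)\in L^2(\lambda\times ds)$ be the indicator of the region in $K\times\mathbb R$ between zero and the density of $\Phi(A)$. Then

$$\|\Psi(A)-\Psi(B)\|^2=\|\Phi(A)-\Phi(B)\|.$$

Put $g(\omega)=\Psi(A(\omega))$ and $b_j=4\cdot2^{j-h}$. By (8),

$$\|g(\omega)-g(\omega')\|^2\le b_j\quad\text{if }\omega_i=\omega_i'\text{ for all }i>j.\tag{10}$$

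Let $o_1,\dots,o_h$ be the words defining $\Gamma$. We choose successively words $q_j$ extending $o_j$, and children $p_j$ of $q_j$. We start with $q_1=o_1$, and $q_{j+1}$ will have length $p_j^--1$. This length is at least that of $o_{j+1}$. Indeed, $o_{j+1}$ is empty if $r=1$. If $r=2$, then $p_j$ properly extends $o_j$, so $p_j^->o_j^-$.

Once $q_j$ is chosen, define the product set

$$\Gamma_j=\{\omega\in\Gamma:\omega_i\text{ extends }p_i\text{ for }i<j,\ \omega_j\text{ extends }q_j\}.$$

It splits into $8^j$ equal parts $\Gamma_j^p$, according to the child $p$ of $q_j$ that $\omega_j$ extends. By induction on $j$, all elements of $A_{j-1}(\omega)$ are at least the length of $p$, and therefore

$$A_j(\omega)\subset[p^-,p^+]\quad\text{on }\Gamma_j^p.\tag{11}$$

Define

$$\theta_j^2=\min_v\ \mathbb E_{\Gamma_j}\big[\|g-v\|^2+\psi\big],$$

where $v$ ranges over functions of $\omega_{j+1},\dots,\omega_h$. Since $\Gamma_1=\Gamma$, (10) gives $\theta_1\le\sqrt{\mathbb E_\Gamma\psi}+\sqrt{b_1}$. We claim that for $j<h$ the words $p_j$ and $q_{j+1}$ can be chosen so that

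$$\theta_{j+1}\le\theta_j+\sqrt{b_{j+1}/8^j}=\theta_j+2^{-j}\sqrt{b_1}.\tag{12}$$

Let $v$ be the minimizer for $\theta_j$, namely the average of $g$ over $\omega_1,\dots,\omega_j$ in $\Gamma_j$. Let $\Pi_s$ denote averaging, within $\Gamma_j$, over the letters of $\omega_{j+1}$ in positions greater than $s$. By (11), $g=\Pi_{p^+}g$ on $\Gamma_j^p$. On that set we therefore have

$$g-\Pi_{p^--1}v=\Pi_{p^+}(g-v)+\Delta_p,\qquad\Delta_p=\Pi_{p^+}v-\Pi_{p^--1}v.$$

The intervals $[p^-,p^+]$ of distinct children are disjoint, so the $\Delta_p$ are orthogonal martingale differences. By (10),

$$\sum_p\mathbb E_{\Gamma_j}\|\Delta_p\|^2\le\mathbb E_{\Gamma_j}\|v-\Pi_0v\|^2\le b_{j+1}.$$

Let $p(\omega)$ be the child that $\omega_j$ extends. No $\Delta_p$ depends on $\omega_j$, so $\mathbb E_{\Gamma_j}\|\Delta_{p(\omega)}\|^2\le b_{j+1}/8^j$. Since $\Pi_{p^+}$ is a contraction in $L^2(\Gamma_j^p)$, Minkowski's inequality gives

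$$\Big(\mathbb E_{\Gamma_j}\big[\|g-\Pi_{p(\omega)^--1}v\|^2+\psi\big]\Big)^{1/2}\le\theta_j+\sqrt{b_{j+1}/8^j}.$$

Partition $\Gamma_j$ according to $p=p(\omega)$ and the first $p^--1$ letters of $\omega_{j+1}$. On each part, $\Pi_{p^--1}v$ depends only on $\omega_{j+2},\dots,\omega_h$. Taking as $\Gamma_{j+1}$ the part with the smallest average proves (12).

Summing (12) gives $\theta_h\le\sqrt{\mathbb E_\Gamma\psi}+2\sqrt{b_1}$, and hence $\theta_h^2\le2\mathbb E_\Gamma\psi+64\cdot2^{-h}$. The minimizer $v$ for $\theta_h$ is a constant. At least half of the children $p$ of $q_h$ satisfy $\mathbb E_{\Gamma_h^p}[\|g-v\|^2+\psi]\le2\theta_h^2$. Take two of them, $p$ before $p'$.

Choose $\omega^0\in\Gamma_h^p$ with $\|g(\omega^0)-v\|^2\le2\theta_h^2$, and put $B=A(\omega^0)$ and $\Gamma'=\Gamma_h^{p'}$. Then $\Gamma'$ is a cell of order $r$, and (11) gives $B<A(\omega)$ on $\Gamma'$. Finally,

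$$\mathbb E_{\Gamma'}\big[\|g-g(\omega^0)\|^2+\psi\big]\le8\theta_h^2,$$

which proves (9). □

**Theorem 2** *Under Assumption 1, the following hold.*

(1) *If $\gamma=1026\cdot2^{-h}$, the points evaluated by Algorithm A have expected gap at most $\gamma$.*

(2) *If $\gamma=0$ and $F$ also satisfies (A2), one of the evaluated points has gap at most $35000\cdot2^{-h/2}$.*

*Proof* Suppose that the algorithm stops with $m=T+1$. By (6), Lemma 6 applies to $\Phi(A)=F(y_A)$, $\Gamma=\Omega$ and $\psi=0$. It gives a cell $\Gamma'$ of order 1 and a set $B$ such that $B<A(\omega)$ on $\Gamma'$ and

$$\mathbb E_{\Gamma'}\|F(y_{A(\omega)})-F(y_B)\|\le512\cdot2^{-h}.\tag{13}$$

(1) Choose $A=A(\omega)$, $\omega\in\Gamma'$, for which the norm in (13) is at most its average. Since $x_{T+1}\in D$, and by (7),

$$\gamma\le\langle F(y_A),y_A-x_{T+1}\rangle\le2\|F(y_A)-F(y_B)\|+2^{-h}\le1025\cdot2^{-h}.$$

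This is a contradiction. So the algorithm stops with $D=\emptyset$, and Lemma 4 applies.

(2) Now $\hat x\in D$ at all times, so the algorithm does stop with $m=T+1$. Apply Lemma 6 a second time, on $\Gamma'$, with

$$\Phi(A)=F(z_{A,B}),\qquad\psi(\omega)=\|F(y_{A(\omega)})-F(y_B)\|.$$

Put $M=17\cdot512$, and recall that $\sigma^2=2^{-h}$. By (9) and (13), there are $A,B'\in\mathcal A_T$ with $B<A$, $B'<A$ and

$$\|F(z_{A,B})-F(z_{B',B})\|+\|F(y_A)-F(y_B)\|\le M\sigma^2.\tag{14}$$

Write $z=z_{A,B}$. The point $z_{B',B}$ belongs to $Z_j$ for $j=\min A-1$. Hence (7) and (14) give

$$\langle F(z),y_A-x_{T+1}\rangle\le(2M+1)\sigma^2.$$

Since $x_{T+1}\in D$,

$$0\le\langle F(z),z-x_{T+1}\rangle=\sigma\langle F(z),u_B-y_A\rangle+\langle F(z),y_A-x_{T+1}\rangle.$$

Thus $\langle F(z),y_A-u_B\rangle\le(2M+1)\sigma$. As $\|z-y_A\|\le2\sigma$, we get

$$\langle F(y_A),y_A-u_B\rangle\le(2M+5)\sigma.$$

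By the choice of $u_B$ and (14),

$$\langle F(y_A),u_B\rangle+\|F(y_A)\|\le\sigma+2M\sigma^2.$$

Adding the last two inequalities yields $G(y_A)\le(4M+6)\sigma\le35000\,\sigma$. □

We turn to the lower bound, for which Assumption 1 is dropped. The first ingredient selects, in a stable way, a point between the ends of the support of a distribution.

**Lemma 7** *There is an absolute constant $L_0$ with the following property. For each $n$ there is a self-map $W$ of the probability measures on $[n]$ such that $W(\mu)$ is supported in $[\min\operatorname{supp}\mu,\max\operatorname{supp}\mu]$ and*

$$\|W(\mu)-W(\mu')\|_1\le L_0\,2^{\log^*n}\,d(\mu,\mu').$$

*Proof* By restriction, it suffices to treat $n=\operatorname{tow}(k)$ with $k\ge1$. We construct $W_k$, with Lipschitz constant $L_k$, by induction. For $k=1$ take the identity, so $L_1=2$. Let $k\ge2$, $\ell=\operatorname{tow}(k-1)$, $n=2^\ell$ and $\tau=1/(2k^2)$.

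*Choice of a scale.* For $j\in[\ell]$, let $a_j$ be the largest $\mu$-mass of $2^j$ consecutive integers. Let $\hat\mu$ be the probability measure on $[\ell]$ with

$$\hat\mu[1,j]=\operatorname{clip}\Big(\frac{a_j-\tau}{1-2\tau}\Big).$$

Then $d(\hat\mu,\hat\mu')\le2d(\mu,\mu')/(1-2\tau)$. If $W_{k-1}(\hat\mu)$ gives positive mass to $j$, its support property implies

$$a_j>\tau,\qquad\text{and either }j=1\text{ or }a_{j-1}<1-\tau.\tag{15}$$

*Choice of a point at that scale.* Fix $j\in[\ell]$ and put $r=2^{j-1}$. For multiples $t\in[n]$ of $r$, let

$$b_t=\big(\min\{\mu[1,t],\ \mu[t,n],\ \mu[t-3r,t+3r]\}-\tau/4\big)_+.$$

Let $b_t=0$ for all other $t$, and put $S_j(\mu)=b/\max\{\tau/4,\|b\|_1\}$. This vector has norm at most 1 and is supported between the ends of $\operatorname{supp}\mu$.

Each integer lies in at most seven of the windows $[t-3r,t+3r]$. So at most $28/\tau$ entries of $b$ are nonzero. Each entry is 2-Lipschitz in $\mu$, whence $\|b-b'\|_1\le112\,d(\mu,\mu')/\tau$. The normalization is $(8/\tau)$-Lipschitz, so $S_j$ is $(896/\tau^2)$-Lipschitz.

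We show that (15) implies $\|S_j(\mu)\|_1=1$. The interval

$$J=\{t:\mu[1,t]\ge\tau/2\ \text{and}\ \mu[t,n]\ge\tau/2\}$$

has mass greater than $1-\tau$. By (15), it has at least $r$ elements, and it meets an interval $I$ of $2r$ integers with $\mu(I)>\tau$. Take $r$ consecutive elements of $J$ that include a point of $I$. One of them, $t$, is a multiple of $r$, and $I\subset[t-3r,t+3r]$. Hence $b_t\ge\tau/4$, as required.

*The recursion.* It follows that

$$W_k(\mu)=\sum_{j=1}^\ell W_{k-1}(\hat\mu)_j\,S_j(\mu)$$

is a probability measure with the required support, and

$$L_k\le\frac{2L_{k-1}}{1-k^{-2}}+3584k^4.$$

Since $\prod_{k\ge2}(1-k^{-2})^{-1}=2$ and $\sum_kk^42^{-k}<\infty$, the sequence $L_k/2^k$ is bounded. □

The second ingredient is a finite-dimensional form of Lemma 3 that can be revealed one block at a time.

**Lemma 8** *For each $N$ there are a finite-dimensional Hilbert space $E=E_1\oplus\dots\oplus E_N$, a number $\alpha>0$ and a $\kappa$-Lipschitz map $\tilde f:E\to B_E$ with the following property. If $t\le N$ and the components of $x$ in $E_t,\dots,E_N$ have norm at most $\alpha$, then*

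(i) *$\tilde f(x)\in E_1\oplus\dots\oplus E_t$, and $\tilde f(x)$ is unchanged when those components are replaced by zero;*

(ii) *$\|x-\tilde f(x)\|\ge\delta/2$.*

*Proof* Compose the map $f$ of Lemma 3 with the metric projection onto $B_{\ell_2}$. Since the projection is nonexpansive, the resulting map, again called $f$, is $\kappa$-Lipschitz and satisfies $\|x-f(x)\|\ge\delta$ on all of $\ell_2$. It maps finite-dimensional subspaces to compact sets.

Put $\alpha=\delta/(2(\kappa+2)N)$. By compactness, we can choose successive finite blocks of coordinates $E_1,\dots,E_N$ such that

$$\operatorname{dist}\big(f(x),E_1\oplus\dots\oplus E_t\big)\le\alpha\quad\text{for all }x\in E_1\oplus\dots\oplus E_{t-1}.$$

Let $S:\ell_2\to E$ delete the coordinates outside $E$ and replace each nonzero block component $v$ by $(1-\alpha/\|v\|)_+v$. This map is 1-Lipschitz and fixes zero. Put $\tilde f=S\circ f\circ S$.

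For $x$ as in the statement, $Sx$ lies in $E_1\oplus\dots\oplus E_{t-1}$ and depends only on the first $t-1$ components of $x$. The components of $f(Sx)$ after the $t$th have norm at most $\alpha$. This proves (i). Moreover, $\|\tilde f(x)-f(x)\|\le(N+1)\alpha+\kappa N\alpha\le\delta/2$, which proves (ii). □

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $X$ be a non-superreflexive real Banach space and $N\ge1$. For every deterministic or randomized algorithm with $N$ evaluations, there is a mapping $F$ satisfying (A1) and (A2) such that, with probability at least $1/2$,*

$$\min_iG(z_i)\ge c\,2^{-(\log^*N)/2}\qquad\text{and}\qquad\bar G(z_1,\dots,z_N)\ge c\,2^{-\log^*N}.$$

*Proof* Take $W$ from Lemma 7 for $n=N+1$. Let $\Lambda$ be an absolute multiple of $2^{\log^*N}$, so large that $W$ is $\Lambda$-Lipschitz and $\rho=\Lambda^{-1/2}\le\min\{1,\delta/136\}$.

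The mapping has two parts. The first makes (2) hold with a margin of order $\rho^2$ at the points the algorithm reaches. The second uses this margin to create a gap of order $\rho$.

*Step 1: the first part.* For $s\in\mathbb R^N$, let $\mu_s$ be the probability measure on $[N+1]$ given by

$$\mu_s[t+1,N+1]=\max_{t\le i\le N}\operatorname{clip}(2s_i-\tfrac12),\quad t\in[N].$$

Put $w(s)=W(\mu_s)$. This map is $2\Lambda$-Lipschitz from $\ell_\infty^N$ to $\ell_1^{N+1}$. For $t\le N$, the support property of $W$ gives:

(a) If $w_t(s)>0$, then $s_t<3/4$.

(b) If $s_i\le1/4$ for all $i\ge t$, then $w(s)$ is supported in $[t]$, and it is unchanged when these $s_i$ are replaced by zero.

In Step 3 we shall choose $\hat x\in B_X$ and $\varphi_1,\dots,\varphi_N\in X^*$ with $\|\varphi_t\|\le4$ and $\langle\varphi_t,\hat x\rangle=1$. Put $s_t(y)=\langle\varphi_t,y\rangle$ and

$$F_1(y)=-\sum_{t=1}^Nw_t(s(y))\,\varphi_t,\qquad\chi(y)=\operatorname{clip}\big(2-8s_N(y)\big).$$

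Then $\|F_1(y)\|\le4$, and $F_1$ is $32\Lambda$-Lipschitz. If $\chi(y)>0$, then $w_{N+1}(s(y))=0$ by (b). So (a) gives

$$\langle F_1(y),y-\hat x\rangle=\sum_{t=1}^Nw_t(s(y))\big(1-s_t(y)\big)\ge\tfrac14\chi(y).\tag{16}$$

*Step 2: the second part.* Take $E$, $\alpha$ and $\tilde f$ from Lemma 8. In Step 3 we shall choose a finite-dimensional Hilbert space $H$, a linear isometric embedding $U:E\to H$, and a map $R:H\to X^*$ as in Lemma 2 whose range annihilates $\hat x$. Define $Q:X\to H$ by $(Qy,\xi)=\langle R\xi,y\rangle$. Then $\|Q\|\le1$ and $Q\hat x=0$. Put

$$F_2(y)=\chi(y)\,R\Big(Qy-\rho\,U\tilde f(U^*Qy/\rho)\Big),\qquad F_0=2\rho^2F_1+F_2.$$

We have

$$\langle F_2(y),y-\hat x\rangle=\langle F_2(y),y\rangle\ge\chi(y)\big(\|Qy\|^2-\rho\|Qy\|\big)\ge-\tfrac14\rho^2\chi(y).\tag{17}$$

Together with (16), this gives

$$\langle F_0(y),y-\hat x\rangle\ge\tfrac14\rho^2\chi(y)\ge0,\quad\forall y\in B_X.\tag{18}$$

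Since $\rho^2\Lambda=1$ and $\chi$ is 32-Lipschitz, both the supremum norm and the Lipschitz constant of $F_0$ on $B_X$ are at most $M_0=129+\kappa$. Hence $F=F_0/M_0$ satisfies (A1) and (A2).

Let $U_t$ be the restriction of $U$ to $E_t$. For $t\le N$, call $y\in B_X$ *$t$-small* if

$$|s_i(y)|\le\tfrac18\quad\text{and}\quad\|U_i^*Qy\|\le\rho\alpha\qquad\text{for }t\le i\le N.$$

Let $F^{(t)}(y)$ be the value obtained from the formula for $F(y)$ when $s_i(y)$ and $U_i^*Qy$ are replaced by zero for all $i\ge t$. By (b) and Lemma 8(i), $F^{(t)}$ depends only on $R$, $\varphi_1,\dots,\varphi_t$ and $U_1,\dots,U_t$. Moreover, $F(y)=F^{(t)}(y)$ for $t$-small $y$.

For such $y$ we have $\chi(y)=1$. With $x=U^*Qy/\rho$, Lemma 8(ii) gives

$$\|F_2(y)\|\ge\tfrac12\|Qy-\rho U\tilde f(x)\|\ge\tfrac\rho2\|x-\tilde f(x)\|\ge\delta\rho/4.$$

By (17) and $\|2\rho^2F_1(y)\|\le8\rho^2$, every $t$-small point therefore satisfies

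$$M_0\,G(y)\ge\delta\rho/4-17\rho^2\ge\delta\rho/8.\tag{19}$$

*Step 3: choosing the data against the algorithm.* Choose $\zeta>0$ and an integer $k$ with

$$256N^2\zeta^2\le\frac14,\qquad\frac{N^2}{k\rho^2\alpha^2}\le\frac14.$$

Put $m_N=2$. Going backwards, choose $m_{t-1}$ so that the length $m_{t-1}-2$ suffices in Lemma 5 for $m_t$ and $\zeta$.

Take $x_i$ and $g_i$, $i\le m_0$, from Lemma 1(ii). Let $H$ be the orthogonal sum of $k$ copies of each of $E_1,\dots,E_N$. Apply Lemma 2 to the annihilator of $x_1,\dots,x_{m_0}$ in $X^*$ to obtain $R$.

We simulate the algorithm, answering its $t$th query $Y_t$ by $F^{(t)}(Y_t)$. The $Y_t$ are random variables, and the choices below depend only on their distributions. Before stage $t$ we hold a list of $m_{t-1}$ functionals, initially $g_1,\dots,g_{m_0}$. At that time $Y_1,\dots,Y_t$ are already defined. We make two choices.

- Remove the first and last members of the list. Apply Lemma 5 in $L^2$ to the random variables $\langle g,Y_t\rangle$, where $g$ runs through the remaining members. The corresponding $m_t$ block averages of functionals form the new list. Let $\varphi_t$ be twice the difference between its first and last members.
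- Let $U_t$ identify $E_t$ with one of its $k$ copies for which $\sum_{j\le t}\mathbb E\|U_t^*QY_j\|^2\le N/k$. Such a copy exists because the copies are orthogonal.

These choices define $F^{(t)}$, so the simulation can continue.

Each list consists of averages of the original $g_j$ over successive intervals. The intervals of a later list lie between the first and last intervals of every earlier list. Let $i_0$ be the largest index in the first interval of the final list, and put $\hat x=x_{i_0}$. The first member of every list takes the value $1/2$ at $\hat x$, and the last takes the value 0. Hence $\langle\varphi_t,\hat x\rangle=1$ for all $t$. Also $\|\varphi_t\|\le4$, so the data meet the requirements of Steps 1 and 2.

For $i\ge t$, the functional $\varphi_i/2$ is a difference of two convex combinations of members of the $t$th list. Hence $\mathbb E\langle\varphi_i,Y_t\rangle^2\le4\zeta^2$. By Markov's inequality, the probability that some $Y_t$ is not $t$-small is at most

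$$256N^2\zeta^2+\frac{N^2}{k\rho^2\alpha^2}\le\frac12.$$

Outside this event, all simulated answers equal the values of $F$. So the actual run on $F$ has $z_t=Y_t$ for all $t$. Then (19) gives $\min_tG(z_t)\ge\delta\rho/(8M_0)$. Taking $u=\hat x$ in the expected gap and using (18) with $\chi(z_t)=1$ gives $\bar G(z_1,\dots,z_N)\ge\rho^2/(4M_0)$. Since $\rho^{-2}$ is an absolute multiple of $2^{\log^*N}$, the proof is complete. □

Combining these results gives the main theorem.

**Theorem 4** *Let $X$ be a real Banach space, and let $r_X$ and $e_X$ be as in Definition 2. There are absolute constants $c,c'>0$ such that the following hold.*

(1) *If $X$ is superreflexive, then $r_X(N)$ and $e_X(N)$ are $O(N^{-a})$ for some $a=a(X)>0$.*

(2) *If $X$ is not superreflexive, then for all $N\ge1$,*

$$r_X(N)\ge c\,2^{-(\log^*N)/2},\qquad e_X(N)\ge c\,2^{-\log^*N}.$$

(3) *If $X=C(K)$, then for all $N\ge1$,*

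$$r_X(N)\le c'\,2^{-(\log^*N)/2},\qquad e_X(N)\le c'\,2^{-\log^*N}.$$

*In particular, both orders are exact in every infinite-dimensional $C(K)$.*

*Proof* Parts (1) and (2) follow from Proposition 1 and Theorem 3. For (3), suppose that $\log^*N\ge8$ and take $h=\log^*N-7$. Then $\operatorname{tow}(h+6)<N$, so Theorems 1 and 2 apply. For smaller $N$, use the fact that both errors are at most 2. Finally, an infinite-dimensional $C(K)$ is not reflexive, so (2) applies to it. □

## 4 Examples and comparison

The evaluation counts above are far beyond computation, so we illustrate the results by examples rather than numerical experiments.

**Example 4.1** Let $X=L^p([0,2\pi])$. For $1<p<\infty$, Lemma 1(i) holds with $q=\max\{2,p\}$, and Proposition 1 applies. The space $L^1$ is not superreflexive, and $L^\infty$ is isometric to an infinite-dimensional $C(K)$. Table 1 lists the resulting bounds for small $\varepsilon$.

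**Table 1** Worst-case number of evaluations for error $\varepsilon$ on the unit ball

| Space | Gap, under (A1) and (A2) | Expected gap, under (A1) |
|---|---|---|
| $L^p$, $1<p\le2$ | $O(\varepsilon^{-4})$ | $O(\varepsilon^{-2})$ |
| $L^p$, $2<p<\infty$ | $O(\varepsilon^{-2p})$ | $O(\varepsilon^{-p})$ |
| $L^1$ | at least $\operatorname{tow}(2\log_2\frac1\varepsilon-O(1))$ | at least $\operatorname{tow}(\log_2\frac1\varepsilon-O(1))$ |
| $L^\infty$ | $\operatorname{tow}(2\log_2\frac1\varepsilon\pm O(1))$ | $\operatorname{tow}(\log_2\frac1\varepsilon\pm O(1))$ |

The exponents in the first two rows are not optimized; compare [8].

**Example 4.2** Let $X=\ell_\infty^n$, so that the feasible set is the cube $[-1,1]^n$ and the values of $F$ are measured in $\ell_1^n$. Theorem 4(3) gives bounds independent of $n$.

For fixed $N$ and sufficiently large $n$, the proof of Theorem 3 also applies. It uses $X$ only through Lemma 2 and one system as in Lemma 1(ii), for which we may take $x_i=\frac12\mathbf 1_{[1,i]}$ and the coordinate functionals. Thus the dependence on $n$ in the number of evaluations can be removed. However, any bound independent of $n$ must grow in $1/\varepsilon$ at least as fast as the last row of Table 1.

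## 5 Conclusions

For Lipschitz variational inequalities with a Minty solution on the unit ball, an equivalent uniformly convex norm gives polynomial complexity. Without such a norm, the worst-case number of evaluations exceeds every fixed iterate of the exponential in $1/\varepsilon$, even for randomized algorithms. The lower bound cannot be improved in general, because Algorithm A attains it in $C(K)$ up to an additive constant in the height of the tower. The same conclusions hold for expected variational inequalities, with half the height. The lower bound does not address monotone mappings, and the upper bound is proved for the unit ball of $C(K)$ rather than for arbitrary convex subsets.
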